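# Bilinear Exponential Family of MDPs: Capacity-Dependent Regret with a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic reinforcement learning when unknown rewards and transitions belong to bilinear exponential families with $d$ parameters. For $K$ episodes of length $H$, Ouhamma, Basu and Maillard gave the regret bound $\tilde O(\sqrt{d^3H^3K})$, and the best related guarantees are linear in $d$. We propose an algorithm, BEF-SUP, whose regret for initial states fixed in advance has leading term
$$\tilde O\Big(H\sqrt{dK\,\min\{d,\ q,\ \mathcal C+\log|\mathcal A|\}}\Big).$$
Here $p$ and $q$ are the dimensions of the next-state and state-action features, and $\mathcal C=\tilde O(\min\{p,q\})$ is an explicit bound on the information carried by one transition. The leading term has no polynomial dependence on the curvature of the family. It equals $\tilde O(H\sqrt{dK})$ when $\mathcal C$ and $\log|\mathcal A|$ are logarithmic. We prove a matching lower bound for long episodes and large $q$. With finitely many actions, BEF-SUP needs no planning oracle and runs in time $e^{O(\mathcal C)}$ times a polynomial. An exponential dependence on $\mathcal C$ is unavoidable.

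## 1 Introduction

Parametric models let a reinforcement learning (RL) agent generalize across infinitely many states. This paper asks how the cost of learning grows with the number of parameters.

**Episodic RL.** Episode $k\le K$ begins in a state $s_1^k\in\mathcal S$. At each step $h\le H$ the agent picks an action in $\mathcal A$, then observes a reward and a new state. A policy may be randomized and may depend on the earlier states and actions of the episode. Let $V^\pi(s)$ be its expected total reward from $s$, and let $V^\star=\sup_\pi V^\pi$. An agent that plays $\pi_1,\dots,\pi_K$ has regret
$$\mathcal R(K)=\sum_{k=1}^K\big(V^\star(s_1^k)-V^{\pi_k}(s_1^k)\big).$$
We work in the bilinear exponential family (BEF) of [2], with unknown rewards as in [1].

**Key challenges.** *The first challenge is the radius of the confidence set.* An ellipsoid that protects every direction has radius $\sqrt d$, and summing its widths costs another $\sqrt d$. Bandit algorithms avoid the first factor by a union bound over arms [6]. A continuous MDP has infinitely many states and policies, so that argument is unavailable.

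*The second challenge is independence.* Confidence bounds for a single direction need data whose noise did not influence the choice of policies. Yet an agent must learn the dynamics in order to reach the states it wants to explore.

*The third challenge is planning*, which requires integrating value functions over a continuous space.

> Can an explicit algorithm for BEF MDPs have regret **below $dH\sqrt K$**, and which quantity decides how far below?

**Our contributions.**

1. *Formalism.* We show that the standard curvature assumption limits the information in one transition to $O(\mathcal C)$ nats, whatever the value of $d$ (Section 2).
2. *Algorithm.* BEF-SUP sorts episodes into layers of increasing accuracy. Each layer uses half of its episodes to navigate and holds out the rest for estimation (Sections 3 and 4).
3. *Analysis.* We prove the regret bound above and a running-time bound, with a lower bound for each (Theorems 2–4).

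**Table 1.** Leading regret terms, omitting logarithms and curvature constants.

| Algorithm | Regret | Rewards | Exploration |
|---|---|---|---|
| Exp-UCRL [2], SMRL [3] | $dH^2\sqrt K$ | known | optimization over models |
| BEF-RLSVI [1] | $d^{3/2}H^{3/2}\sqrt K$ | unknown | reward perturbation |
| O-MBRL [4], with both complexity measures of order $d$ | $dH\sqrt K$ | known | optimization over models |
| BEF-SUP (Theorem 2) | $H\sqrt{dK\min\{d,q,\mathcal C+\log\lvert\mathcal A\rvert\}}$ | unknown | explicit bonus |

## 2 Bilinear exponential family of MDPs

**Bilinear exponential family.** Given $z=(s,a)$, the next state and the reward are independent. Their densities with respect to known base measures are
$$\mathbb P(s'\mid z)\propto\exp\big(\psi(s')^\top M_{\theta^{\mathtt p}}\varphi(z)\big),\qquad \mathbb P(r\mid z)\propto\exp\big(r\,B^\top M_{\theta^{\mathtt r}}\varphi(z)\big).$$
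The features $\psi(s')\in\mathbb R^p$ and $\varphi(z)\in\mathbb R^q$ and the vector $B\in\mathbb R^p$ are known. So are the matrices in $M_\theta=\sum_{i\le d}\theta_iA_i$. After a change of basis, $\|\theta\|=\|M_\theta\|_F$. We take $2\le|\mathcal A|\le\infty$.

**Assumption 1.** The following hold for all $z$, with known positive constants.

1. $\|\theta^{\mathtt p}\|,\|\theta^{\mathtt r}\|\le B_{\mathbb A}$, and $\|M_\theta\varphi(z)\|^2\le B_\varphi\|\theta\|^2$ for all $\theta$.
2. Under every parameter, $\operatorname{Cov}(\psi(s'))\preceq\beta^{\mathtt p}\mathrm{Id}$ and $\|B\|^2\operatorname{Var}(r)\le\beta^{\mathtt r}$. Under parameters of norm at most $B_{\mathbb A}$, these quantities are at least $\alpha^{\mathtt p}\mathrm{Id}$ and $\alpha^{\mathtt r}$.
3. True mean rewards lie in $[0,1]$, and $\operatorname{Var}(r)\le1$ under every parameter.

These conditions follow from those of [1], where rewards lie in $[0,1]$ and the lower curvature bounds are required for all parameters. Fix $R\ge1$ with $R^2\ge2\max\{\beta^{\mathtt p},\beta^{\mathtt r}\}B_{\mathbb A}^2B_\varphi$, and set
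$$\kappa=\max\Big\{\frac{\beta^{\mathtt p}}{\alpha^{\mathtt p}},\frac{\beta^{\mathtt r}}{\alpha^{\mathtt r}}\Big\},\qquad m=\min\{p,q\},\qquad \mathcal C=m\log\Big(1+\frac{R^2}{m}\Big).$$
We call $\mathcal C$ the *capacity*. It is twice the Shannon capacity of $m$ Gaussian channels with total power $R^2$, and $\mathcal C\le R^2$.

We merge the two families into one. Put $\theta^\star=(\theta^{\mathtt p},\theta^{\mathtt r})/(\sqrt2B_{\mathbb A})\in\mathbb R^{2d}$. It lies in the product $\Theta$ of two balls of radius $1/\sqrt2$. Let
$$T=\big(\psi(s')/\sqrt{\beta^{\mathtt p}},\ \|B\|r/\sqrt{\beta^{\mathtt r}}\big),$$
and let $P_\eta$ have density $\exp(\langle\eta,T\rangle-Z(\eta))$. The observation at $z$ then has law $P_{\Phi_z\theta^\star}$, for a known matrix $\Phi_z$ that is linear in $\varphi(z)$. Write
$$X_z=\Phi_z^\top T,\qquad Z_z(\theta)=Z(\Phi_z\theta),\qquad G_z=\Phi_z^\top\Phi_z,\qquad I_z(\theta)=\nabla^2Z_z(\theta)=\operatorname{Cov}_\theta(X_z).$$
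Assumption 1 gives
$$\|\Phi_z\|\le R,\qquad I_z(\theta)\preceq G_z\ \ (\theta\in\mathbb R^{2d}),\qquad I_z(\theta)\succeq G_z/\kappa\ \ (\theta\in\Theta).\tag{1}$$

**Capacity of transitions.** Say that $\eta'$ *covers* $\eta$ if
$$\log\mathbb E_{P_{\eta'}}\big[(dP_\eta/dP_{\eta'})^2\big]=Z(2\eta-\eta')-2Z(\eta)+Z(\eta')\le24\,\mathcal C.$$

**Lemma 1.** *Fix $\theta_1,\theta_2$, and let $E$ be any set of vectors $\Phi_z\theta_i$ of norm at most $2R$. Start from the list of anchors $\{0\}$, and repeatedly add an element of $E$ that no anchor covers. This procedure stops with at most $e^{8\mathcal C}$ anchors.*

**Importance of capacity.** Apply the lemma with $\theta_1=\theta_2=\theta^\star$, and let $Q$ be the law of $s'$ under the uniform mixture of the anchors. By Cauchy–Schwarz, every measurable set of states $\mathcal E$ satisfies
$$\sup_z\mathbb P(s'\in\mathcal E\mid z)^2\le e^{32\mathcal C}\,Q(\mathcal E).\tag{2}$$
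Thus no policy can steer into a set of states on which an estimator is unusually bad, provided that this set is small under $Q$. This replaces the union bound over arms.

## 3 BEF-SUP: algorithm design and frequentist regret bound

### 3.1 BEF-SUP: algorithm design

The inputs are $\delta\in(0,1)$ and $\omega\in[1,d]$. Let $c_\star$ be a sufficiently large universal constant, and set
$$L=\log(10\kappa dKHR/\delta),\qquad\lambda=\omega/d,\qquad\varepsilon_\ell=2^{-\ell}.$$
The number of layers $N$ is the least positive integer with $2^NL\ge\sqrt{K/(d\omega)}$.

Layer $\ell$ has a model $\mathcal M_\ell$ and an uncertainty score $F_\ell\in[0,1]$ for trajectories, both defined in Section 4. For a policy $\pi$ run in $\mathcal M_\ell$ from the current initial state, let $\tilde J_\ell(\pi)$ be its value divided by $H$, and let $\tilde e_\ell(\pi)$ be the expectation of $F_\ell$.

> **Algorithm 1 (BEF-SUP).** In episode $k$, observe $s_1^k$. For $\ell=1,\dots,N-1$:
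>
> 1. Compute numbers $U$ and $U^+$ within $\varepsilon_\ell$ of $\sup_\pi\tilde J_\ell(\pi)$ and $\sup_\pi[\tilde J_\ell(\pi)+c_\star\tilde e_\ell(\pi)]$, respectively.
> 2. If $U^+-U>7\varepsilon_\ell$, play an $\varepsilon_\ell$-optimal policy for the second objective. Store the episode in layer $\ell$, label it *design* or *held-out* by a fair coin, and move to episode $k+1$.
>
> If no layer takes the episode, play an $\varepsilon_N$-optimal policy for $\tilde J_N$ and discard the data.

### 3.2 BEF-SUP: regret upper-bound

Define $\omega_\star=\min\{d,\ q,\ \mathcal C+\log|\mathcal A|\}$.

**Theorem 2 (Regret bound).** *Let Assumption 1 hold, and let the initial states be any sequence fixed before the interaction. For every $\omega\in[\omega_\star,d]$, with probability at least $1-\delta$,*
$$\mathcal R(K)=O\Big(HL\sqrt{d\,\omega K}+\frac{\kappa d^3HL^4}{\omega}\Big),$$
*with a universal constant. For $\omega=d$, this also holds when the initial states are chosen adaptively.*

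For running time, we charge unit cost for real arithmetic, for evaluating $\varphi$, $\psi$ and $Z$, and for obtaining the mean of $T$, its covariance, or a sample under a given $P_\eta$. None of these operations involves a value function.

**Theorem 3 (Running time).** *For finite $\mathcal A$, BEF-SUP can be implemented, with the guarantee of Theorem 2, in time $e^{O(\mathcal C)}\operatorname{poly}(d,p,q,|\mathcal A|,H,K,L)$.*

*Comparison with other bounds.* Take $\omega=\omega_\star$. The leading term improves on [1] by a factor $d\sqrt{H/\omega_\star}$, and on the rate $dH\sqrt K$ by a factor $\sqrt{d/\omega_\star}$.

- If $p$ or $R$ is bounded and there are polynomially many actions, the leading term is $\tilde O(H\sqrt{dK})$. The running time is then polynomial in $R$ and the other parameters.
- For an unstructured matrix, $d=pq$. With any action space, the leading term is at most $\tilde O(Hq\sqrt{pK})$, against $Hpq\sqrt K$.
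- Since $\mathcal R(K)\le HK$, the full bound is always $\tilde O(H\sqrt{\kappa d^3K/\omega_\star})$. For fixed curvature constants, it therefore improves on [1] at every $K$.

*Tightness of the bounds.* Capacity is needed in both theorems.

**Theorem 4 (Lower bounds).** *There are universal constants $c_0,c_1>0$ with the following property. Suppose that $d\ge2$, $p\ge3$, $q\ge p+d$, $|\mathcal A|<\infty$, $K\ge d^2$ and $c_0\log(KH)\le\mathcal C\le H$. Consider Gaussian instances of Assumption 1 with these parameters, $\kappa=1$, and initial states fixed in advance.*

*(a) Every algorithm has $\mathbb E\mathcal R(K)\ge c_1H\sqrt{d\,\omega_\star K}$ on some instance.*

*(b) Every algorithm that accesses $\varphi$ through at most $e^{\mathcal C/200}$ evaluations has $\mathbb E\mathcal R(K)\ge HK/4$ on some instance, even if it is told $\theta^\star$.*

In this range, the minimax regret is therefore $\tilde\Theta(H\sqrt{d\omega_\star K})$ once $K\ge\kappa^2d^5/\omega_\star^3$. The $H^{3/2}$ lower bound invoked in [1] concerns transitions that vary with the step, so it does not conflict with Theorem 2.

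## 4 Algorithm design: building blocks of BEF-SUP

**Estimation of parameters.** At the start of an episode, each layer computes the following from its own data. Let $\mathcal D$ be the set of steps of its design episodes. A subscript $t$ refers to the pair and the observation at step $t$. The *pilot* $\bar\theta\in\Theta$ maximizes the log-likelihood of $\mathcal D$ over $\Theta$ to within $1$. Set
$$\Gamma=\lambda\Big(\mathrm{Id}+\frac1\kappa\sum_{t\in\mathcal D}G_t\Big),\qquad u(z)=c_\star dL^2\operatorname{tr}(\Gamma^{-1}G_z).$$
A pair is *known* if $u(z)\le1$. Step $h$ of a stored episode is *kept* if $\sum_{i\le h}u(z_i)\le1$, with $u$ as it was when that episode began. Since $\Gamma$ only grows, the pair at a kept step remains known.

Let $\mathcal D'$ and $\mathcal H'$ be the kept design steps and the kept held-out steps. One Newton step on $\mathcal H'$ gives the refined estimator
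$$\hat\theta=\bar\theta+\Big(\Gamma+\sum_{t\in\mathcal H'}I_t(\bar\theta)\Big)^{-1}\sum_{t\in\mathcal H'}\big(X_t-\nabla Z_t(\bar\theta)\big).$$
Its width is computed from design data alone:
$$\Lambda=\Gamma+\sum_{t\in\mathcal D'}I_t(\bar\theta),\qquad w(z)=\begin{cases}\omega L\operatorname{tr}(\Lambda^{-1}I_z(\bar\theta))&\text{if $z$ is known,}\\+\infty&\text{otherwise.}\end{cases}$$

**Exploration.** Superscripts now indicate layers. At the pair $z$, the model $\mathcal M_\ell$ uses the parameter
$$\theta_z=\begin{cases}\hat\theta^{\ell-1}&\text{if }\ell\ge2,\ \ c_\star w^{\ell-1}(z)\le u^\ell(z)\ \text{ and }\ \|\Phi_z\hat\theta^{\ell-1}\|\le2R,\\ \bar\theta^{\ell}&\text{otherwise.}\end{cases}\tag{3}$$
Its reward $\tilde r(z)$ is the mean reward under $\theta_z$, clipped to $[0,1]$. The bonus and the score are
$$b^\ell=u^\ell+2^\ell w^\ell,\qquad F_\ell=\min\Big\{1,\sum_{h\le H}b^\ell(z_h)\Big\}.$$
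Rule (3) selects the estimator with the better guarantee at $z$. The previous layer supplies accurate values, while the current pilot learns the regions that the previous layer could afford to ignore. No decision of layer $\ell$ uses its own held-out data.

**Planning.** We grow a look-ahead tree in which all nodes at one depth share their successors. These are sampled from the anchors of Lemma 1 and reweighted, so the width of the tree does not grow with its depth (Appendix E).

*Remark.* Reference [1] proposes random Fourier features for planning, at a stated cost of $O(pH^3K\log(HK))$. Theorem 4(b) rules out a general polynomial guarantee for Gaussian transitions, which [1] counts among its examples. A uniform kernel approximation does not control the Bellman integral, because the kernel is multiplied by exponential factors and then integrated over $\mathcal S$.

## 5 Theoretical analysis: proof outline

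### 5.1 Bounding the estimation error

Given the lower layers and the design data, the held-out episodes of a layer are independent. At any fixed pair, the error of $\hat\theta$ therefore exceeds a constant times $w$ with probability only $e^{-\Omega(\omega L)}$, outside a global event of small probability. By (2), all policies avoid the exceptional states when $\omega\ge\mathcal C+\log|\mathcal A|$. When $\omega\ge q$, a net over the features serves instead. This is Theorem 7.

Stopping a trajectory when its bonuses first sum to more than one turns this into a value bound (Lemma 5). The probability of stopping enters that bound linearly, which keeps $\kappa$ out of the leading term.

### 5.2 Bounding the learning error

By induction, $\mathcal M_\ell$ evaluates each policy to within half its suboptimality plus $2\varepsilon_\ell H$. An episode stored in layer $\ell$ then has regret of order $H\,\mathbb E F_\ell$ (Lemma 6). An elliptical potential bounds the sum of these scores by $\tilde O(2^\ell d\omega+\kappa d^3/\omega)$. The remaining episodes cost $O(HK2^{-N})$, and $N$ balances the two terms.

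## 6 Related work: functional representation, regret and tractability

*Bilinear exponential family of MDPs.* The model and its likelihood confidence sets come from [2], and [3] studies estimation by score matching. Unknown rewards and the goal of explicit exploration and planning come from [1], the work closest to ours.

*Other representations.* Wang et al. [4] prove horizon-free, variance-dependent bounds for optimistic maximum likelihood. Boudart et al. [5] prove variance-dependent bounds for multinomial logistic MDPs. For $d$-dimensional models, both guarantees are linear in $d$.

*Layered algorithms.* Layering for independence is due to Auer [6]; see also [7], and [8, 9] for generalized linear bandits. Jun et al. [9] use a separate sample to estimate the Fisher information. Allowing uncertainty to grow with a policy's suboptimality follows [10], and the notion of known pairs follows [11]. The one-step estimator is classical and goes back to Le Cam. Deriving self-concordance from tail bounds follows [12].

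Inequality (2) is related to coverability [13] and to the principle that limited information limits selection bias [14]. Here the coefficient $e^{32\mathcal C}$ enters the regret only through its logarithm.

*Tractable planning.* Our planner combines Rust's random grids [15] with sparse sampling [16]. The lower bounds combine Gaussian channel codes with the standard hypercube and block constructions for bandits [7, 17] and the hidden-leaf tree of [16].

## 7 Conclusion and future work

In BEF MDPs, one factor $\sqrt d$ of the usual regret can be replaced by $\sqrt{\mathcal C+\log|\mathcal A|}$, and in the range of Theorem 4 this is optimal up to logarithms. The gain over $dH\sqrt K$ requires initial states that do not react to the learner. We do not claim that the lower-order term or the dependence on small $q$ is optimal. Adapting to the variance of returns, as in [4, 5], also remains open.

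# Appendix

## A Notations

The letter $c$ denotes universal constants that may change between occurrences and **do not depend on $c_\star$**. We choose $c_\star$ last. Since $\mathcal R(K)\le HK$, we may assume that $K$ exceeds a universal constant. Then $\varepsilon_\ell\ge K^{-1/2}$ for $\ell\le N$, and $N\le\min\{L,K\}$.

Put $\delta'=\delta/(10K^2)$. For each episode and layer we discard at most nine events of probability $\delta'$: six in Appendix C, two for computing $U$ and $U^+$, and one in Appendix B.3. Their total probability is below $\delta$.

For symmetric matrices, $Y\in(1\pm a)Y'$ means $(1-a)Y'\preceq Y\preceq(1+a)Y'$. Write $I_z^\star=I_z(\theta^\star)$ and
$$\Lambda^\star=\Gamma+\sum_{t\in\mathcal D'}I_t^\star,\qquad W=\Gamma+\sum_{t\in\mathcal H'}I_t^\star,\qquad D_z(\theta)=\max_{\theta'\in[\theta^\star,\theta]}\|\theta-\theta^\star\|^2_{I_z(\theta')},$$
where $[\theta^\star,\theta]$ is the line segment. Note that $\Gamma\succeq\mathrm{Id}/d$.

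Taylor's formula gives $\mathrm{KL}(P_{\Phi_z\theta^\star}\|P_{\Phi_z\theta})\le D_z(\theta)$. Along the segment, the derivative of the mean reward is $\operatorname{Cov}(r,\langle\theta-\theta^\star,X_z\rangle)$. Hence the two mean rewards differ by at most $\sqrt{D_z(\theta)}$.

In the current episode, let $J(\pi)=V^\pi(s_1^k)/H$, $J^\star=\sup_\pi J(\pi)$ and $g(\pi)=J^\star-J(\pi)$. Let $e_\ell(\pi)$ be the expectation of $F_\ell$ in the true MDP.

## B Regret analysis

We work on the event of Theorem 7, stated in Appendix C, and assume that all computed values $U,U^+$ have the required accuracy.

### B.1 Estimation error

**Lemma 5.** *For every episode and policy,*
$$\big|\sqrt{\tilde e_\ell}-\sqrt{e_\ell}\big|\le\tfrac12\sqrt{e_\ell}+2/K\qquad(\ell\ge1),\tag{4}$$
$$|\tilde J_\ell-J|\le\varepsilon_\ell+c\,e_{\ell-1}\qquad(\ell\ge2).\tag{5}$$

*Proof.* Let $\mathcal E$ be the exceptional set of layer $\ell-1$. For $\ell=1$, take $\mathcal E=\emptyset$ and $w^0=\infty$. By Theorem 7(b), the norm condition in (3) follows from the width condition. Parts (a) and (c) then give, for $z=(s,a)$ with $s\notin\mathcal E$,
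$$D_z(\theta_z)\le c\min\{w^{\ell-1}(z),\ u^\ell(z)/c_\star\}+\frac1{HK^2}.\tag{6}$$

Fix $j\in\{\ell-1,\ell\}$ with $j\ge1$. Let $\zeta$ be the first $h\le H$ at which $s_h\in\mathcal E$ or $\sum_{i\le h}b^j(z_i)>1$. Set $\zeta=H+1$ if there is none. In the true MDP,
$$\sum_{h<\zeta}b^j(z_h)\le F_j,\qquad\mathbb P(\zeta\le H)\le e_j+K^{-2}.$$
Put $\chi=\mathbb E\sum_{h<\zeta}D_{z_h}(\theta_{z_h})$. By the chain rule, $\chi$ bounds the KL divergence from the true law of $(z_1,\dots,z_{\zeta\wedge H})$ to its law in $\mathcal M_\ell$.

*Proof of (4).* Take $j=\ell$. By (6), $\chi\le ce_\ell/c_\star+K^{-2}$, so $\sqrt\chi\le\frac12\sqrt{e_\ell}+1/K$.

For $0\le f\le1$ and laws $P,P'$, the triangle inequality in $L^2$ gives
$$\big|\sqrt{\mathbb E_Pf}-\sqrt{\mathbb E_{P'}f}\big|\le\big\|\sqrt{dP}-\sqrt{dP'}\big\|_2\le\sqrt{\mathrm{KL}(P\|P')}.$$
Apply this to two functions of the stopped trajectory,
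$$F^-=\min\Big\{1,\sum_{h\le\zeta\wedge H}b^\ell(z_h)\Big\},\qquad F^+=\max\{F^-,\mathbf 1_{\zeta\le H}\}.$$
They satisfy $F^-\le F_\ell\le F^+$, and they differ only if $\mathcal E$ is visited. Their true expectations are thus within $K^{-2}$ of $e_\ell$. Therefore $|\sqrt{\tilde e_\ell}-\sqrt{e_\ell}|\le\sqrt\chi+1/K$.

*Proof of (5).* Take $j=\ell-1$. Now (6) gives $\chi\le c\varepsilon_\ell e_{\ell-1}+K^{-2}$. By Pinsker's inequality, the stopped trajectories can be coupled to agree with probability at least $1-\sqrt\chi$. The full trajectory laws are therefore within $\sqrt\chi+\mathbb P(\zeta\le H)$ in total variation.

By Cauchy–Schwarz, the same quantity bounds $H^{-1}\mathbb E\sum_h|\tilde r(z_h)-\mathbb E[r\mid z_h]|$. Hence
$$|\tilde J_\ell-J|\le c\sqrt{\varepsilon_\ell e_{\ell-1}}+2e_{\ell-1}+4/K\le\varepsilon_\ell+ce_{\ell-1}.\qquad\square$$

### B.2 Learning error

**Lemma 6.** *If episode $k$ is stored in layer $\ell$, then $g(\pi_k)\le cc_\star(e_\ell(\pi_k)+K^{-2})$. If it is not stored, then $g(\pi_k)\le10\varepsilon_N$.*

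*Proof.* We claim that whenever the algorithm reaches layer $\ell$,
$$|\tilde J_\ell(\pi)-J(\pi)|\le\tfrac12g(\pi)+2\varepsilon_\ell\quad\text{for all }\pi.\tag{7}$$
This holds for $\ell=1$, since $2\varepsilon_1=1$. It implies
$$J^\star-\tfrac32g-2\varepsilon_\ell\le\tilde J_\ell\le J^\star-\tfrac12g+2\varepsilon_\ell,\qquad|\sup\tilde J_\ell-J^\star|\le2\varepsilon_\ell.\tag{8}$$

Suppose that (7) holds and $U^+-U\le7\varepsilon_\ell$. Every policy then satisfies $\tilde J_\ell+c_\star\tilde e_\ell\le\sup\tilde J_\ell+9\varepsilon_\ell$. By (8), $c_\star\tilde e_\ell\le\frac32g+13\varepsilon_\ell$. By (4), $e_\ell\le8\tilde e_\ell+32K^{-2}$. Substituting in (5),
$$|\tilde J_{\ell+1}-J|\le\varepsilon_{\ell+1}+\frac{c(g+\varepsilon_\ell)}{c_\star}+\frac c{K^2}\le\tfrac12g+2\varepsilon_{\ell+1}.$$
This proves the claim.

If layer $\ell$ takes the episode, then
$$\tilde J_\ell(\pi_k)+c_\star\tilde e_\ell(\pi_k)\ge U^+-2\varepsilon_\ell>\sup\tilde J_\ell+4\varepsilon_\ell\ge J^\star+2\varepsilon_\ell.$$
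By (8), $g(\pi_k)\le2c_\star\tilde e_\ell(\pi_k)$, and (4) gives the first assertion. If no layer takes it, then $\tilde J_N(\pi_k)\ge J^\star-3\varepsilon_N$, and (8) gives the second. $\square$

### B.3 Proof of Theorem 2

Fix $\ell<N$. In a design episode of this layer,
$$F_\ell\le\min\Big\{1,\sum_{h\le H}u(z_h)\Big\}+\min\Big\{1,\,2^\ell\sum_{h\text{ kept}}w(z_h)\Big\},$$
because either the first term equals one or every step is kept.

We sum both terms over design episodes with Lemma 11. For the first, use the matrices $\Gamma$ and $a=c_\star\kappa dL^2/\lambda$. For the second, use Theorem 7(d), the matrices $\lambda\mathrm{Id}+\sum_{\mathcal D'}I_t^\star\preceq\Lambda^\star$, and $a=3\cdot2^\ell\omega L$. Both log-determinant ratios are at most $cdL$. Thus
$$\sum_{\text{design episodes}}F_\ell\le cc_\star\kappa d^3L^3/\omega+c\,2^\ell d\omega L^2.\tag{9}$$

Let $x_k=F_\ell$ if $k$ is a design episode of layer $\ell$, and $x_k=0$ otherwise. Let $\mu_k$ be its conditional mean once the layer and policy have been selected. Then $\mu_k=\frac12e_\ell(\pi_k)$ if layer $\ell$ takes the episode, and $\mu_k=0$ otherwise.

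Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_k(\mu_k/2-x_k)$ is a supermartingale. With probability at least $1-\delta'$, we get $\sum\mu_k\le2\sum x_k+2\log(1/\delta')$. So (9) also bounds, up to a constant, the sum of $e_\ell(\pi_k)$ over all episodes of the layer.

By Lemma 6,
$$\frac{\mathcal R(K)}H\le10K2^{-N}+cc_\star^2\sum_{\ell<N}\Big(2^\ell d\omega L^2+\frac{\kappa d^3L^3}\omega\Big).$$
The definition of $N$ gives $K2^{-N}\le L\sqrt{d\omega K}$ and $\sum_{1\le\ell<N}2^\ell\le2L^{-1}\sqrt{K/(d\omega)}$. With $N\le L$, the theorem follows. $\square$

## C Concentrations

**Theorem 7.** *Under the hypotheses of Theorem 2, fix an episode $k$ and a layer. With probability at least $1-6\delta'$, the following hold.*

- *(a) $D_z(\bar\theta)\le c\,u(z)/c_\star$ for all $z$.*
- *(b) $\|\Phi_z\hat\theta\|\le2R$ for all known $z$.*
- *(c) There is a set $\mathcal E\subset\mathcal S$ that every policy started at $s_1^k$ visits with probability at most $K^{-2}$ in the true MDP. For $z=(s,a)$ with $s\notin\mathcal E$, we have $D_z(\hat\theta)\le c\,w(z)+1/(HK^2)$.*
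- *(d) $w(z)\le3\omega L\operatorname{tr}((\Lambda^\star)^{-1}I_z^\star)$ for all known $z$.*

### C.1 Concentration of the score

The following lemma is a form of the method of mixtures used in [2].

**Lemma 8.** *Let the sums below range over $\mathcal D$, or over $\mathcal H'$, and put*
$$S=\sum_t\big(X_t-\nabla Z_t(\theta^\star)\big),\qquad\mathcal B(v)=\sum_t\big[Z_t(\theta^\star+v)-Z_t(\theta^\star)-\langle v,\nabla Z_t(\theta^\star)\rangle\big].$$
*With probability at least $1-\delta'$, every $v$ satisfies $\langle v,S\rangle\le\mathcal B(v)+\|v\|^2/(2d)+cdL$.*

*Proof.* We may regard each coin as drawn before its episode. Membership of a step in the sum is then decided before its observation. Hence $\mathbb E e^{\langle v,S\rangle-\mathcal B(v)}=1$ for each fixed $v$. By Markov's inequality, the integral of this exponential against $\mathcal N(0,d\,\mathrm{Id})$ is at most $1/\delta'$ with probability at least $1-\delta'$.

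On that event, change measure to $\mathcal N(v,\tau^2\mathrm{Id})$ with $\tau^2=1/(KHR^2)$ and apply Jensen's inequality. With $\xi$ a standard Gaussian vector,
$$\langle v,S\rangle-\mathbb E_\xi\mathcal B(v+\tau\xi)\le\frac{\|v\|^2}{2d}+d\log\frac d{\tau^2}+\log\frac1{\delta'}.$$
By (1), $\mathbb E_\xi\mathcal B(v+\tau\xi)\le\mathcal B(v)+\frac{\tau^2}2\sum_t\operatorname{tr}G_t\le\mathcal B(v)+d$. $\square$

### C.2 Concentration of the parameters: proof of Theorem 7

Write $\bar\Delta=\bar\theta-\theta^\star$ and $\Delta=\hat\theta-\theta^\star$. At a known pair, $\|v\|_{G_z}^2\le\|v\|_\Gamma^2/(c_\star dL^2)$. Lemma 9 therefore gives, at known pairs,
$$I_z(\theta^\star+v)\in\Big(1\pm\frac{8\|v\|_\Gamma}{\sqrt{c_\star dL}}\Big)I_z^\star\qquad\text{whenever }\|v\|_\Gamma^2\le cdL.\tag{10}$$
For large $c_\star$, the relative error is at most $1/2$. It is at most $\sqrt\lambda/2$ when $\|v\|_\Gamma^2\le c\omega L$.

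**Step 1: The pilot.** In this step, $S$ and $\mathcal B$ are sums over $\mathcal D$. The definition of $\bar\theta$ gives $\langle\bar\Delta,S\rangle\ge\mathcal B(\bar\Delta)-1$. Lemma 8 at $v=\bar\Delta/2$ then yields $\mathcal B(\bar\Delta)-2\mathcal B(\bar\Delta/2)\le cdL$. The left side is a sum of second differences, so
$$\sum_{t\in\mathcal D}\ \min_{\theta\in[\theta^\star,\bar\theta]}\|\bar\Delta\|^2_{I_t(\theta)}\le cdL.\tag{11}$$
By (1), $\|\bar\Delta\|_\Gamma^2\le c\lambda dL=c\omega L$. This proves (a), because $D_z(\bar\theta)\le\|\bar\Delta\|_\Gamma^2\operatorname{tr}(\Gamma^{-1}G_z)$.

By (10), $I_z(\theta)\in(1\pm\sqrt\lambda/2)I_z^\star$ for known $z$ and $\theta\in[\theta^\star,\bar\theta]$. In particular $\Lambda\in(1\pm\frac12)\Lambda^\star$, and (d) follows. Using this comparison in (11) also gives $\|\bar\Delta\|^2_{\Lambda^\star}\le cdL$.

**Step 2: The two halves carry comparable information.** For the $i$-th episode of the layer, let $Y_i$ be the sum of $I_t^\star$ over its kept steps. Let $\sigma_i=1$ if it is a design episode, and $\sigma_i=-1$ otherwise. Then $\Lambda^\star-W=\sum_i\sigma_iY_i$. The rule for keeping steps ensures
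$$0\preceq Y_i\preceq\Gamma/(c_\star dL^2).\tag{12}$$

Here we regard each coin as drawn after its episode. Fix a unit vector $v$ and $a>0$, and put $y_i=v^\top Y_iv$. Since $\cosh x\le e^{x^2/2}$, an exponential supermartingale gives
$$\Big|\sum_i\sigma_iy_i\Big|\le\frac1{2a}\sum_iy_i^2+a\iota$$
with probability at least $1-2e^{-\iota}$. Take a union bound over a net of the unit sphere of mesh $(100dKHR^2)^{-1}$, and over $a=2^j\lambda/(c_\star dL^2)$ for integers $0\le j\le3L$. With $\iota=cdL$, the failure probability is at most $\delta'$.

For each $v$ in the net, choose $a$ with $\|v\|_\Gamma^2/(c_\star dL^2)\in[a/2,a]$. Then $y_i\le a$ by (12), so
$$\Big|\sum_i\sigma_iy_i\Big|\le\tfrac12\sum_iy_i+\tfrac12\|v\|_\Gamma^2.$$
The two matrices $\frac12(\Lambda^\star+W)\pm(\Lambda^\star-W)$ thus have quadratic forms at least $1/(2d)$ on the net. Their norms are at most $4KHR^2$, so both are positive semidefinite. Hence $\frac13\Lambda^\star\preceq W\preceq3\Lambda^\star$. With Step 1, we obtain
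$$\|\bar\Delta\|_W^2\le cdL,\qquad\omega L\operatorname{tr}(W^{-1}I_z^\star)\le9w(z).\tag{13}$$

**Step 3: Expansion of the Newton step.** From now on, $S$ and $\mathcal B$ are sums over $\mathcal H'$. If $S\ne0$, apply Lemma 8 to $v=\sqrt{dL}\,W^{-1}S/\|S\|_{W^{-1}}$. We have $\|v\|^2/d\le\|v\|_W^2=dL$, and $\mathcal B(v)\le\frac34\|v\|_W^2$ by (10). It follows that $\|S\|^2_{W^{-1}}\le cdL$.

Put
$$\widehat W=\Gamma+\sum_{\mathcal H'}I_t(\bar\theta),\qquad\Xi=\sum_{\mathcal H'}\Big(I_t(\bar\theta)-\int_0^1I_t(\theta^\star+x\bar\Delta)\,dx\Big).$$
The definition of $\hat\theta$ gives the identity
$$\Delta=\widehat W^{-1}\big(S+\Gamma\bar\Delta+\Xi\bar\Delta\big).$$
By Step 1, $\widehat W\in(1\pm\sqrt\lambda/2)W$ and $-\sqrt\lambda W\preceq\Xi\preceq\sqrt\lambda W$. Therefore
$$\|\Delta-W^{-1}S\|_W\le\sqrt\lambda\|S\|_{W^{-1}}+2\|\bar\Delta\|_\Gamma+2\sqrt\lambda\|\bar\Delta\|_W\le c\sqrt{\omega L}.\tag{14}$$

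In particular $\|\Delta\|_W^2\le cdL$. At known pairs this gives $\|\Delta\|_{G_z}\le1$, which proves (b). By (10), it also gives
$$D_z(\hat\theta)\le\tfrac32\|\Delta\|^2_{I_z^\star}\quad\text{for known }z.\tag{15}$$
If $\omega=d$, part (c) follows with $\mathcal E=\emptyset$ from (13), (15) and $\|\Delta\|_{I_z^\star}^2\le\|\Delta\|_W^2\operatorname{tr}(W^{-1}I_z^\star)$. So far, the initial states could have been chosen adaptively.

**Step 4: A bound at each fixed pair.** Assume now that the initial states are fixed. Attach an independent random seed to each triple (episode, layer, label). An episode with that layer and label uses this seed for all its randomness, including that of its policy.

For the layer $\ell$ under study, let $\mathcal G$ be generated by all coins, the randomness used to compute the values $U,U^+$, the seeds of layers below $\ell$, and the design seeds of layer $\ell$. By (3) and induction over episodes, the following are $\mathcal G$-measurable: the indices of the episodes stored in layer $\ell$, their policies, their rules for keeping steps, and $\Gamma$. Given $\mathcal G$, the held-out episodes of the layer are thus independent runs of fixed policies.

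Let $\Sigma=\mathbb E[W\mid\mathcal G]\succeq\Gamma$. We use the matrix Bernstein inequality [18]: independent centered symmetric $n\times n$ matrices $\tilde Y_i$ with $\|\tilde Y_i\|\le a$ and $\|\sum\mathbb E\tilde Y_i^2\|\le\nu$ satisfy
$$\mathbb P\Big(\Big\|\sum_i\tilde Y_i\Big\|\ge y\Big)\le2n\exp\Big(-\frac{y^2}{2\nu+2ay/3}\Big).$$
Apply it, given $\mathcal G$, to the centered versions of the held-out matrices $\Sigma^{-1/2}Y_i\Sigma^{-1/2}$. By (12), we may take $a=\nu=1/(c_\star dL^2)$. With $y=\sqrt\lambda/2$, we get $W\in(1\pm\sqrt\lambda/2)\Sigma$ with probability at least $1-\delta'$. On this event, (14) and the bound on $\|S\|_{W^{-1}}$ imply
$$\|\Delta-\Sigma^{-1}S\|_W^2\le c\omega L.\tag{16}$$

Set $x=40\omega L$. Call $z$ *exceptional* if $W\preceq\frac32\Sigma$ and
$$\|\Sigma^{-1}S\|^2_{I_z^\star}>9x\operatorname{tr}(\Sigma^{-1}I_z^\star).$$
Fix $z$, and let $\xi_1,\dots,\xi_{2d}$ be orthonormal eigenvectors of $\Sigma^{-1/2}I_z^\star\Sigma^{-1/2}$. If $z$ is exceptional, one of the $4d$ vectors $v=\pm\sqrt x\,\Sigma^{-1/2}\xi_j$ has $\langle v,S\rangle>3x$. By (10), this vector also has $\mathcal B(v)\le\frac34\|v\|_W^2\le\frac98x$.

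These vectors are fixed given $\mathcal G$, so $\mathbb E[e^{\langle v,S\rangle-\mathcal B(v)}\mid\mathcal G]=1$. Markov's inequality yields
$$\mathbb P(z\text{ is exceptional})\le4d\,e^{-40\omega L}.\tag{17}$$
At every other pair, (16) and $\Sigma^{-1}\preceq\frac32W^{-1}$ give
$$\|\Delta\|^2_{I_z^\star}\le c\,\omega L\operatorname{tr}(W^{-1}I_z^\star).\tag{18}$$

**Step 5: From fixed pairs to all policies.** Since $\omega\ge\omega_\star$, two cases remain.

*Case $\omega\ge\mathcal C+\log|\mathcal A|$.* Let $\mathcal E$ consist of the states that have an exceptional action. The measure $Q$ in (2) is deterministic. By (17), Fubini's theorem and Markov's inequality, with probability at least $1-2\delta'$,
$$s_1^k\notin\mathcal E\qquad\text{and}\qquad Q(\mathcal E)\le4d|\mathcal A|e^{-40\omega L}/\delta'.$$
Then $e^{32\mathcal C}Q(\mathcal E)\le4de^{-8L}/\delta'\le(HK^2)^{-2}$. By (2), each transition enters $\mathcal E$ with probability at most $1/(HK^2)$, whatever the policy. Together with (13), (15) and (18), this proves (c).

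*Case $\omega\ge q$.* Apply Lemma 10 with $\gamma=e^{-6L}$. There are at most $e^{7qL}$ representatives, and by (17) none is exceptional with probability at least $1-\delta'$. Transferring (18) from the representative of $z$ gives
$$\|\Delta\|^2_{I_z^\star}\le c\omega L\operatorname{tr}(W^{-1}I_z^\star)+c\gamma R^4L\big(\|\Delta\|^2+\omega L\operatorname{tr}W^{-1}\big).$$
Since $W\succeq\mathrm{Id}/d$, the last term is at most $c\gamma R^4L^2d^3\le c(KH)^{-4}$. With (13) and (15), this proves (c) with $\mathcal E=\emptyset$. $\square$

## D Technical results

### D.1 Proof of Lemma 1

We use two facts about a bounded symmetric convex set $\mathcal K$ of dimension $n$ and a number $\gamma\in(0,1]$.

1. If a convex function $f$ takes values in $[0,M]$ on $2\mathcal K$, then $f(x+\gamma v)-f(x)\le\gamma M$ for $x,v\in\mathcal K$. This is convexity on the segment $[x,x+v]$.
2. A subset of $\mathcal K$ whose pairwise differences lie outside $\gamma\mathcal K$ has at most $(1+2/\gamma)^n$ points. Indeed, the translates of $\frac\gamma2\mathcal K$ by these points are disjoint and lie in $(1+\frac\gamma2)\mathcal K$.

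The function $\bar Z(\eta)=Z(\eta)-Z(0)-\langle\eta,\mathbb E_{P_0}T\rangle$ is convex and nonnegative. By (1), $\bar Z(\Phi_z\theta)\le\frac12\|\Phi_z\theta\|^2$ for all $z$ and $\theta$.

Let $\mathcal K=\operatorname{conv}(E\cup-E)$. Its dimension is at most $2\min\{p+1,q\}\le4m$, and $\bar Z\le8R^2$ on $2\mathcal K$. Put $\gamma=\min\{1,m/R^2\}$. If $\eta\in\mathcal K$ and $\eta-\eta'\in\gamma\mathcal K$, the first fact gives
$$Z(2\eta-\eta')-2Z(\eta)+Z(\eta')\le16\min\{R^2,m\}\le24\,\mathcal C,$$
where we used $\min\{x,1\}\le\log_2(1+x)$. So $\eta'$ covers $\eta$.

If $R^2\le m$, the anchor $0$ covers all of $E$. Otherwise, the second fact bounds the number of anchors by $(1+2R^2/m)^{4m}\le e^{8\mathcal C}$. $\square$

### D.2 Properties of the Fisher information

**Lemma 9.** *If $8\sqrt L\|v\|_{G_z}\le1$, then $I_z(\theta^\star+v)\in(1\pm8\sqrt L\|v\|_{G_z})I_z^\star$.*

*Proof.* Under any parameter, (1) shows that the centered variable $Y_x=\langle x,X_z-\mathbb EX_z\rangle$ is sub-Gaussian with variance proxy $\|x\|_{G_z}^2$. Hence $\mathbb P(|Y_x|>\tau\|x\|_{G_z})\le2e^{-\tau^2/2}$ and $\mathbb EY_x^4\le16\|x\|_{G_z}^4$.

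Let $f(t)=\|x\|^2_{I_z(\theta^\star+tv)}$, so that $f'(t)=\mathbb E_{\theta^\star+tv}[Y_x^2Y_v]$. Split this expectation at $|Y_v|=\tau\|v\|_{G_z}$ with $\tau=\sqrt{8L}$. By Hölder's inequality,
$$|f'(t)|\le\|v\|_{G_z}\big(\tau f(t)+10e^{-L}\|x\|_{G_z}^2\big)\le\|v\|_{G_z}\big(\tau f(t)+f(0)\big).$$
The last step uses $10e^{-L}\le1/\kappa$ and (1).

Thus $a=\max_{t\in[0,1]}|f(t)-f(0)|$ satisfies $a\le\|v\|_{G_z}(\tau a+(\tau+1)f(0))$. Since $\tau\|v\|_{G_z}\le1/2$, we get $a\le2(\tau+1)\|v\|_{G_z}f(0)\le8\sqrt L\|v\|_{G_z}f(0)$. $\square$

**Lemma 10.** *For $\gamma\in(0,1]$, there is a deterministic set of at most $(3/\gamma)^q$ pairs in which every $z$ has a representative $z'$ with*
$$I_z^\star\preceq3I_{z'}^\star+c\gamma R^4L\,\mathrm{Id},\qquad I_{z'}^\star\preceq3I_z^\star+c\gamma R^4L\,\mathrm{Id}.$$

*Proof.* The set of matrices $\mathcal K=\operatorname{conv}\{\pm\Phi_z\}$ has dimension at most $q$. By the second fact in D.1, a maximal separated family has at most $(3/\gamma)^q$ members. It provides representatives with $\Phi_z-\Phi_{z'}\in\gamma\mathcal K$.

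For $\|\theta\|\le2$, apply the first fact to $\Phi\mapsto\bar Z(\Phi\theta)$. This gives $|\bar Z(\Phi_z\theta)-\bar Z(\Phi_{z'}\theta)|\le8\gamma R^2$. Take second differences at $\theta^\star$ with a step $v$ of norm $1/(16R\sqrt L)$. By Lemma 9,
$$\tfrac12\|v\|^2_{I_z^\star}\le\tfrac32\|v\|^2_{I_{z'}^\star}+32\gamma R^2.$$
The same holds with $z$ and $z'$ exchanged. Rescaling $v$ finishes the proof. $\square$

### D.3 Elliptical lemma

**Lemma 11.** *Let $V_1\succ0$ and $V_{i+1}=V_i+Y_i$ with $Y_i\succeq0$. For $a\ge1$,*
$$\sum_{i\le n}\min\{1,a\operatorname{tr}(V_i^{-1}Y_i)\}\le2a\log\frac{\det V_{n+1}}{\det V_1}.$$

*Proof.* This is the standard potential argument [17]. Use $\min\{1,ax\}\le2a\log(1+x)$ and $1+\operatorname{tr}(V_i^{-1}Y_i)\le\det V_{i+1}/\det V_i$, then telescope. $\square$

## E Planning and estimation: proof of Theorem 3

**Estimation.** The log-likelihood is concave and $KHR^2$-smooth. Projected gradient ascent on $\Theta$ therefore finds $\bar\theta$ in $O(KHR^2)$ iterations, and $R^2\le e^{\mathcal C}$. The other layer statistics require only matrix algebra.

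**A Markov objective.** Fix a layer $\ell$ and one of its two objectives. Round $\min\{1,b^\ell\}$ down to a multiple of $1/n_0$, where $n_0=\lceil4c_\star H/\varepsilon_\ell\rceil$. This lowers the objective by at most $\varepsilon_\ell/4$.

Append to the state a counter holding the accumulated rounded bonus, capped at one. The counter has $n_0+1$ values and is updated deterministically. The objective is now a sum of Markov rewards. After division by $1+c_\star$, its optimal value functions lie in $[0,1]$.

**The planner.** Set $\epsilon=\varepsilon_\ell/(10H^2(1+c_\star))$ and $n_1=\lceil8e^{24\mathcal C}/\epsilon^2\rceil$. To estimate the action values at state $s$ and step $h$, proceed as follows.

1. Set $\mathcal X_h=\{s\}$. Given $\mathcal X_j$, construct anchors for $\{\Phi_z\theta_z:z\in\mathcal X_j\times\mathcal A\}$. Lemma 1 applies because of (3). Draw $n_2$ groups of $n_1$ observations from each anchor, and let $\mathcal X_{j+1}$ collect their states.
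2. Run backward induction on these sets and all counter values. To estimate an expectation under $P_\eta$, use the first anchor $\eta'$ that covers $\eta$. In each of its groups, average with weights proportional to $e^{\langle\eta-\eta',T\rangle}$. Take the median over groups.

**Accuracy.** Condition on $\mathcal X_j$, and let $f$ be the exact optimal value function at step $j+1$ for a fixed counter. Write $\varrho=dP_\eta/dP_{\eta'}$, whose second moment is at most $e^{24\mathcal C}$. By Chebyshev's inequality, the group means of $\varrho f$ and $\varrho$ are both within $\epsilon$ of their expectations with probability at least $3/4$. Their ratio lies in $[0,1]$, so it is then within $2\epsilon$ of $\mathbb E_{P_\eta}f$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-n_2/8}$.

There are at most $H|\mathcal A|(n_0+1)e^{8\mathcal C}n_1n_2$ backups. An odd $n_2=O(\mathcal C+L+\log|\mathcal A|)$ makes the total failure probability at most $\min\{\delta',\epsilon\}$. Weighted averages, medians and maxima are all $1$-Lipschitz for the supremum norm. So the action values at the root have error at most $2H\epsilon$. This gives $U$ and $U^+$ to the required accuracy.

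To act, call the planner afresh at each step and choose a maximizing action. The expected loss is at most $4H\epsilon+\epsilon$ per step, hence at most $5H^2\epsilon$ per episode. Undoing the scaling and the rounding shows that this policy is $\varepsilon_\ell$-optimal. There are $O(K(N+H))$ calls, each costing $e^{O(\mathcal C)}$ times a polynomial. $\square$

## F Lower bounds: proof of Theorem 4

### F.1 Storing a symbol in the state

Here $m=p$. Put $\rho=\mathcal C/128$. For large $c_0$, we have $e^\rho\ge(KH)^4$ and $R^2\ge\mathcal C\ge16$.

Let $y=R^2/p$. Using $p-2\ge p/3$ and $\sqrt{1+y}\log(1+y)\le y$,
$$16\rho\,e^{2\rho/(p-2)}\le\tfrac p8\sqrt{1+y}\,\log(1+y)\le R^2/8.$$
By a volume comparison, the ball of radius $R/\sqrt8$ in $\mathbb R^{p-2}$ therefore contains $\lfloor e^\rho\rfloor$ points at mutual distance at least $4\sqrt\rho$. We use them as codewords. Under standard Gaussian noise, nearest-neighbor decoding fails with probability at most $e^\rho e^{-2\rho}=e^{-\rho}$.

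Take $\mathcal S=\mathbb R^p$, $\psi(s)=s$, $B=\mathbf e_1$, and standard Gaussian base measures. All four curvature constants equal one. The *symbol* of a state is decoded from its last $p-2$ coordinates.

For an integer $j\ge1$, use features $\varphi=(x,\xi/\sqrt{pj})$, padded with zeros. Here $\xi\in\mathbb R^{d-1}$ satisfies $\|\xi\|^2\le j$, and
$$x=(\text{mean reward in }\{0,1\},\ 0,\ \text{codeword of the next symbol}).$$
The parameter matrices span the same space as $A_0=[\mathrm{Id}_p\ \ 0]$ and $A_i=\mathbf e_2\mathbf e_{p+i}^\top$ for $1\le i<d$. For $v\in\{\pm1\}^{d-1}$ and $\tau\ge0$, set
$$M_{\theta^{\mathtt r}}=A_0,\qquad M_{\theta^{\mathtt p}}=A_0+\tau\sqrt{pj}\sum_iv_iA_i.$$
Then $r\sim\mathcal N(x_1,1)$ and $s'\sim\mathcal N(x+\tau\langle v,\xi\rangle\mathbf e_2,\mathrm{Id})$.

If $\tau^2jd\le1$, Assumption 1 holds with $B_{\mathbb A}^2=2p$ and $B_\varphi=(R^2/8+2)/p$. These satisfy $2B_{\mathbb A}^2B_\varphi\le R^2$, as required.

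### F.2 Proof of (a)

Set
$$j=\min\{d-1,\ \lfloor\rho/2\rfloor+\lfloor\log_2|\mathcal A|\rfloor\},\qquad j_1=\min\{j-1,\lfloor\rho/2\rfloor\},$$
and let $n=\lfloor(d-1)/j\rfloor$ and $\tau^2=n/(8K)$. Then $j\ge c\,\omega_\star$, $n\ge d/(4j)$ and $\tau^2jd\le1$. Split the first $nj$ coordinates of $v$ into blocks $v^{(1)},\dots,v^{(n)}$ of length $j$.

The symbols are *test*, *good*, *bad*, and the pairs consisting of a block index and a string of at most $j_1$ signs. There are at most $d2^{j_1+1}+3\le e^\rho$ of them. The initial states cycle through the $n$ symbols with empty string. An episode of block $i$ runs as follows.

1. Each of the first $j_1$ actions appends one sign to the string.
2. The next action supplies $j-j_1\le\log_2|\mathcal A|$ more signs, completing $\sigma\in\{\pm1\}^j$. At this step, $\xi$ equals $\sigma$ in block $i$ and zero elsewhere. At all other steps, $\xi=0$. The next symbol is *test*.
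3. From *test*, the next symbol is *good* if the state's second coordinate is positive, and *bad* otherwise. Both are absorbing. The mean reward is one at *good* and zero elsewhere.

Surplus actions duplicate existing ones.

Consider first the ideal process in which symbols are passed without error. The return of $\sigma$ has mean
$$(H-j_1-2)\,\mathbb P\big(\mathcal N(0,1)\le\tau\langle v^{(i)},\sigma\rangle\big).$$
We have $H-j_1-2\ge H/2$ and $\tau j\le1$, and the Gaussian density exceeds $1/5$ on $[-1,1]$. Each sign on which $\sigma$ and $v^{(i)}$ disagree thus costs at least $\tau H/5$.

A block is used in at most $2K/n$ episodes, with one informative observation in each. Flipping one coordinate of $v$ therefore changes the law of the interaction by a KL divergence of at most $(2K/n)\cdot2\tau^2=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. For uniformly random $v$, each chosen sign is then wrong with probability at least $1/4$. The expected regret in the ideal process is at least
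$$Kj\tau H/20\ge cH\sqrt{djK}.$$

The actual and ideal processes can be coupled to agree except with probability $KHe^{-\rho}$. This holds both for the learner and for the policy that plays $\sigma=v^{(i)}$. The lower bound therefore loses at most $2(KH)^2e^{-\rho}\le2(KH)^{-2}$, which is negligible. $\square$

### F.3 Proof of (b)

Take $\tau=0$, $\xi=0$ and $j=\lfloor\rho\rfloor$, so that the parameters are known. The symbols are the binary strings of length at most $j$. There are fewer than $2^{j+1}\le e^\rho$ of them. Actions append a bit, and strings of length $j$ are absorbing. The feature map gives mean reward one to a single string $\sigma^\star$ of length $j$, and zero to all others. Spelling $\sigma^\star$ earns at least $(H-j)(1-He^{-\rho})\ge H/2$ per episode.

Draw $\sigma^\star$ uniformly. Each feature evaluation and each environment step concerns one symbol. Until that symbol is $\sigma^\star$, the interaction is the same as in the instance with all mean rewards zero. For large $c_0$, the probability of ever meeting $\sigma^\star$ is therefore at most
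$$\big(e^{\mathcal C/200}+KH\big)2^{-j}\le1/8.$$
The learner's expected total reward is at most $KH/8$. Its expected regret is thus at least $KH/4$ for some $\sigma^\star$. $\square$
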